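# Byzantine-Resilient Decentralized TD Learning without a Bound on the Number of Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation with linear function approximation on a directed network in which some agents are Byzantine. The trimmed-mean TD($\lambda$) method of Wu, Shen, Chen and Ling must be told how many attackers to expect. Its error bound stays positive without an attack, grows with the size of a sparse network, and deteriorates with the conditioning of the features. We give an algorithm that knows the number of agents and a bound on the variation of the honest rewards, but neither the topology nor the number of attackers. At every agent whose in-degree exceeds twice the actual number of attackers, its asymptotic mean-square value error is at most four times that of the best algorithm that knows both. The constant four in our bound is optimal. This error does not depend on the features or on $\lambda$, and it is zero on a strongly connected network without attackers. Under local broadcast we also give polynomial-time versions.

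## 1 Introduction

Reinforcement learning improves a policy by repeatedly estimating its long-run reward. Temporal-difference (TD) learning with linear features is the standard way to form this estimate on a large state space [2, 3]. In multi-agent reinforcement learning (MARL), rewards are private, and the agents must communicate to evaluate their average [4].

Communication exposes the learners to Byzantine agents, which may send arbitrary messages. Wu, Shen, Chen and Ling [1] proposed Byrd-TD($\lambda$), in which an honest agent $n$ with $d_n$ in-neighbors discards the $q_n$ largest and $q_n$ smallest received values in each coordinate. Suppose that $q_n$ bounds the number of its Byzantine in-neighbors and that the network satisfies degree and connectivity conditions. With the best step size, their main result [1, Theorem 2] reads

$$
\frac1N\sum_{n\text{ honest}}\mathbb E\|\theta_n^k-\theta_\lambda^\infty\|^2\le \frac{16D_{\mathcal G}\,\delta^2}{\sigma_{\min}^2(1-\gamma\lambda)^2}+O\Big(\frac{\ln k}{k}\Big),\qquad D_{\mathcal G}=\frac{N}{\min_n(d_n-2q_n+1)}-1. \tag{1}
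$$

Here $N$ counts the honest agents, $\delta^2$ bounds the variation of their rewards, $\theta^\infty_\lambda$ is the TD fixed point, and $\sigma_{\min}$ is the least singular value of the mean TD matrix.

The floor in (1) reflects the attack that was anticipated, whether or not it occurs. An underestimate of $q_n$ voids the guarantee. Adapting to the number of Byzantine agents is left as future work in [1]. We show that this is possible on an unknown directed network, and we determine its cost.

### 1.1 Related works

**Resilient policy evaluation.** Hairi et al. [5] show that the honest average cannot in general be evaluated exactly under attack. The actor-critic method of [6] converges to a neighborhood, given a fault bound. Lee and Panagou [7] obtain exact convergence when all agents are honest and a bounded number of links are attacked. Maity and Mitra [8] treat a single agent with contaminated rewards. Our update is least-squares TD($\lambda$) [9], with the end-of-path truncation used in [10] for $\lambda=0$.

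**Unknown number of attackers.** The guarantees for decentralized clipping and filtering in [11, 12] set their parameters from the amount of corruption. With a server and $B$ attackers, [13] proves the lower bound $B/(N-B)$ on the robustness coefficient, and [14, 15] quantify the harm of overestimating $B$. Recent work treats consensus without a prescribed fault bound [16], and attacker identification when the honest data are identically distributed [17]. These two works do not target the mean of heterogeneous honest data.

The closest adaptive result is by Jain, Orlitsky and Ravindrakumar [18]. Using a Lepski-type argument, they adapt a centralized estimator to an unknown corruption level and lose an optimal factor two in distance. They also show that one cannot adapt to both the variance and the corruption level. Their method needs the error radius at each level, which in our problem depends on the unknown graph. We instead test sets of rewards directly, using the stability of means of large subsets, as in [19].

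**Communication under attack.** Flooding of path-labelled messages goes back to Dolev [20], and guarantees that give up some honest nodes appear in [21]. Sundaram and Hadjicostis [22] use linear iterations under local broadcast to recover values at connectivity $2B+1$. Modeling corruption as a low-dimensional subspace is standard in network coding [23]. The multi-source decoder of [24] allows an unknown topology but takes time exponential in the number of sources. Our decoder applies the pair-discarding idea of majority voting [25] to subspaces. It needs no connectivity condition and no bound on $B$.

### 1.2 Our contributions

1. We give a finite-time bound governed by the actual number $B$ of attackers, for an algorithm that has no fault bound and does not know the topology (Theorem 1). On any $(2B+1)$-connected network, however sparse, $4B/(N-B)$ replaces $16D_{\mathcal G}$ in the floor of (1). In the value norm, the floor involves neither $\sigma_{\min}$ nor $\lambda$.

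2. We prove that the value error is within a factor four of a lower bound for algorithms that know the graph and $B$, and that the constant four cannot be lowered (Theorem 2). Our main additional input is $\delta$, and we show that it is necessary.

3. The general algorithm has exponential cost. Under local broadcast we obtain the same bound with polynomial communication, and slightly weaker bounds in polynomial time (Theorem 3).

## 2 Adaptive Byzantine-resilient Decentralized TD

We first fix the model and then describe the algorithm.

### 2.1 Preliminaries on policy evaluation and TD

The agents $\{1,\dots,M\}=\mathcal N\cup\mathcal B$ are the vertices of a directed graph $\mathcal G$. There are $N$ honest agents and $B$ Byzantine agents. Honest agent $n$ has in-neighbor set $\mathcal I_n$, containing $N_n$ honest and $B_n$ Byzantine agents, and $d_n=N_n+B_n$. It knows $M$, its own label and the labels in $\mathcal I_n$.

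There is one synchronous round of communication per transition, and a receiver knows which in-neighbor sent each message. Byzantine agents may collude, may know the whole trajectory and all random choices, and may send different messages to different neighbors. We speak of *local broadcast* when all out-neighbors of an agent receive the same message.

All agents observe a Markov chain $s^0,s^1,\dots$ on a finite state space, with stationary law $\rho$ and features $\phi^t=\phi(s^t)\in\mathbb R^D$. Honest agent $n$ privately observes $r_n^t=\mathcal R_n(s^t,s^{t+1})$. Put $\bar r^t=\frac1N\sum_{n\in\mathcal N}r_n^t$, and let $R$ bound $|\bar r^t|$ over all transitions. For $\gamma\in(0,1)$, define

$$
\mathcal V(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\bar r^t\,\Big|\,s^0=s\Big],\qquad V_\theta(s)=\phi(s)^\top\theta,\qquad F(\theta)=\tfrac12\|V_\theta-\mathcal V\|_\rho^2,
$$

where $\|f\|_\rho^2=\sum_s\rho(s)f(s)^2$. For $\lambda\in[0,1]$, the eligibility trace is $z^t=\gamma\lambda z^{t-1}+\phi^t$, with $z^{-1}=0$.

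### 2.2 Decentralized TD($\lambda$) without a fault bound

The agents share the features, so the only quantity that agent $n$ lacks is the scalar $\bar r^t$. Fix a transition and drop its index.

A *list* $\Lambda$ is a nonempty set of entries $(j,x_j)$ with distinct agent labels $j$. Its mean is $\mu(\Lambda)$ and its *scatter* is $Q(\Lambda)=\sum_j(x_j-\mu(\Lambda))^2$. An entry is *correct* if $j$ is honest and $x_j=r_j$.

The *direct reports* at $n$ are its own reward and the rewards that its in-neighbors claim for themselves. A missing or malformed report is read as zero. A *$b$-list* is a list with at most $M-b$ entries that contains all but at most $b$ of the $d_n+1$ direct reports.

**Gathering.** Agent $n$ builds a family $\mathcal L_b$ of $b$-lists for each $b<M$. The general method is flooding.

Each agent $m$ starts with the record $((m),r_m)$ and sends all its records for $M-1$ rounds. It accepts a record $(p,x)$ from an in-neighbor $j$ if $p$ is a sequence of distinct labels that ends in $j$ and omits $m$. It then appends $m$ to $p$ and stores the record, keeping only the first value for each sequence. The direct reports are the records with sequences $(m)$ and $(j,m)$.

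For a set $X\not\ni n$, let $\Lambda(X)$ consist of the pairs (first label of $p$, $x$) over all records $(p,x)$ at $n$ for which $p$ avoids $X$. Then $\mathcal L_b$ consists of those $\Lambda(X)$ with $|X|=b$ in which no label has two values.

**Filtering and updating.** Let $\delta$ be the bound in Assumption 2 below.

> **Algorithm 1** (honest agent $n$, transition $t=0,1,\dots$)
>
> 1. Gather the families $\mathcal L_b$ for the rewards of transition $t$.
> 2. Find the least $b<d_n/2$ for which some $\Lambda\in\mathcal L_b$ has $Q(\Lambda)\le(M-b)\delta^2$, and select such a list.
> 3. If there is no such $b$, select a largest list $\Lambda$ of direct reports with $Q(\Lambda)\le M\delta^2$.
> 4. Set $\hat r_n^t=\mu(\Lambda)$ and update the parameter by (2).

The parameter based on $k$ transitions is

$$
\theta_n^k=(G^k)^{-1}\sum_{t<k}z^t\hat r_n^t,\qquad G^k=I+\sum_{t<k}(z^t-\gamma z^{t-1})(\phi^t)^\top . \tag{2}
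$$

The matrix $G^k$ is always invertible by (8), and its inverse can be updated in $O(D^2)$ operations. Gathering runs concurrently for successive transitions, so $\theta_n^k$ is available by step $k+M$.

### 2.3 Why the scatter test works

The filter asks how few agents it must disbelieve before the remaining rewards look like honest ones. Disbelieving exactly $\mathcal B$ passes the test, so the filter never disbelieves more than $B$ agents.

It may choose the wrong set $X$. Even then, every agent with a path to $n$ that avoids $\mathcal B\cup X$ contributes a correct entry. The selected list and the true list of honest rewards share these entries, and both have small scatter. Their means are therefore close.

## 3 Theoretical Analysis

This section states the results. Section 4 outlines the argument, and the appendices contain the full proofs.

### 3.1 Stationary point and asymptotic properties

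We use the first three assumptions of [1]. Linear independence of the features is implicit there, since $\sigma_{\min}>0$.

**Assumption 1 (Markov chain).** The chain $(s^t)$ is irreducible and aperiodic.

**Assumption 2 (Reward variation).** On every transition, $\frac1N\sum_{n\in\mathcal N}(r_n^t-\bar r^t)^2\le\delta^2$.

**Assumption 3 (Features).** We have $\|\phi(s)\|\le1$ for all $s$, and $\Sigma=\sum_s\rho(s)\phi(s)\phi(s)^\top$ is positive definite.

We use the following facts from [3]. The limits

$$
A^*=\lim_t\mathbb E\big[z^t(\gamma\phi^{t+1}-\phi^t)^\top\big],\qquad b^*=\lim_t\mathbb E[z^t\bar r^t]
$$

exist, and the least singular value $\sigma_{\min}$ of $A^*$ is positive. The stationary point $\theta_\lambda^\infty$ is the solution of $A^*\theta+b^*=0$. For $\lambda=1$ it minimizes $F$.

### 3.2 Main results

An *ancestor* of $n$ is an agent with a directed path to $n$, including $n$ itself. Define

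$$
c_n(m)=\min_{X\not\ni n,\ |X|\le m}\#\{\text{ancestors of }n\text{ in }\mathcal G-X\},\qquad \kappa_n=\frac{N}{c_n(2B)}-1 .
$$

Since $c_n(2B)\le c_n(B)\le N$, we have $\kappa_n\ge0$. With $\nu_n=N_n-B_n+1$, put

$$
K_n=\begin{cases}\min\{4\kappa_n,\ 8(M/\nu_n-1)\},& d_n>2B,\\[2pt] 8(M/\nu_n-1),& d_n\le 2B.\end{cases} \tag{3}
$$

Write $\mathrm{err}_n^k=\mathbb E\|V_{\theta_n^k}-V_{\theta_\lambda^\infty}\|_\rho^2$. Throughout, $C$ denotes constants that depend only on the chain, the features, $\gamma$ and $\lambda$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\mathcal G$ be any directed graph, and let $n$ be an honest agent with $B_n\le N_n$. Under every attack and for all $k\ge1$, Algorithm 1 satisfies*

$$
\sqrt{\mathrm{err}_n^k}\le\frac{\sqrt{K_n}\,\delta}{1-\gamma}+\frac{C(R+\sqrt{K_n}\,\delta)}{\sqrt k}, \tag{4}
$$

$$
\sqrt{\mathbb E\|\theta_n^k-\theta_\lambda^\infty\|^2}\le\frac{\sqrt{K_n}\,\delta}{\sigma_{\min}(1-\gamma\lambda)}+\frac{C(R+\sqrt{K_n}\,\delta)}{\sqrt k}. \tag{5}
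$$

Thus $K_n$ replaces $16D_{\mathcal G}$ in the floor of (1), and the bound holds for each agent separately. The mean-square error is at most any fixed multiple greater than one of the floor, plus $O(1/k)$.

**Corollary 1.** *Under the conditions of Theorem 1 with $\lambda=1$,*

$$
\limsup_{k\to\infty}\mathbb EF(\theta_n^k)\le\min_\theta F(\theta)+\frac{K_n\delta^2}{2(1-\gamma)^2}.
$$

For the lower bounds, an algorithm may be randomized and may know $\mathcal G$, $\delta$ and the chain. An *instance* consists of a Byzantine set that omits $n$, honest rewards satisfying Assumption 2, and an attack. An algorithm is *exact at $n$* if $\mathrm{err}_n^k\to0$ on every instance with $B=0$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let the constant functions lie in the span of the features. The following statements hold with or without local broadcast.*

*(a) For all $\mathcal G$, $n$ and $B<M$, every algorithm, even one that knows $B$, has an instance with $B$ attackers on which*
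$$\limsup_k\mathrm{err}_n^k\ge\frac{\kappa_n\delta^2}{(1-\gamma)^2}.$$

*(b) For every $B\ge1$ and $K<4$, there are a connected undirected graph and an agent $n$ with $d_n>2B$ such that every algorithm exact at $n$ has an instance with $B$ attackers on which*
$$\limsup_k\mathrm{err}_n^k\ge\frac{K\kappa_n\delta^2}{(1-\gamma)^2}.$$

*(c) For every algorithm exact at $n$ and every $\mathcal B\not\ni n$, there is an instance with all honest rewards zero on which*
$$\limsup_k\mathrm{err}_n^k\ge\frac BN\,\frac{\delta^2}{(1-\gamma)^2}.$$

On a strongly connected graph, $B=0$ gives $\kappa_n=0$. Any algorithm whose floor is proportional to $\kappa_n$ for all $B$ is therefore exact, and part (b) shows that the constant $4$ in (3) is optimal. Letting $\delta\to\infty$ in part (c) shows that an exact algorithm that is given no bound on the variation can be driven arbitrarily far by one attacker.

The next theorem reduces the cost. Messages are real vectors, as in [1], and running time counts exact arithmetic operations.

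**Theorem 3.** *Under local broadcast, flooding can be replaced by a randomized linear protocol that sends $2M^2$ numbers per link per step, and Theorem 1 remains valid. With this protocol there are also filters that use $\mathrm{poly}(M)$ operations per transition, know neither $\mathcal G$ nor $B$, and satisfy (4) and (5) with $K_n$ replaced by:*

*(a) $\displaystyle\frac9\alpha\Big(\frac{M}{c_n(\lceil(2+\alpha)B\rceil)}-1\Big)$ at every honest agent, for any chosen $\alpha\in(0,1]$, provided $\delta>0$;*

*(b) $\displaystyle\frac{16\kappa_n}{1-2\kappa_n}$ at every honest agent with $d_n>2B$ and $\kappa_n<1/2$.*

**Remark 1 (Effect of network topology).** Suppose $M\ge2B+2$ and $\mathcal G$ stays strongly connected after any $2B$ deletions. Then $\kappa_n=B/(N-B)$. If some honest agent has $O(B)$ in-neighbors and $N\gg B$, then $D_{\mathcal G}=\Omega(N/B)$, so the floor improves by a factor of order $(N/B)^2$.

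On a general graph, compare with any admissible choice $B_n\le q_n<N_n/3$ in [1]. If $q_n\ge B$, then $c_n(2B)\ge d_n-2q_n+1$, so $K_n\le4D_{\mathcal G}$. In all cases $\nu_n\ge d_n-2q_n+1$, so

$$K_n\le8\big(D_{\mathcal G}+(1+D_{\mathcal G})B/N\big).$$

By Theorem 2(c), no exact algorithm can avoid a term of order $B/N$.

**Remark 2 (Selection of $\lambda$).** In [1, Corollary 1], increasing $\lambda$ lowers the approximation term and raises the explicit factor in the Byzantine term. The floor in (4) does not depend on $\lambda$. Thus $\lambda=1$ gives the best approximation at no asymptotic cost, although $\lambda$ still affects $C$.

**Remark 3 (Using fault bounds when they are available).** Suppose the hypotheses of [1] hold, and the agents know $q_n$ but not $\delta$. Applying the trimmed mean to the direct reports and then using (2) gives (4) and (5) with $D_{\mathcal G}$ in place of $K_n$. This uses one scalar per link per step.

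Algorithm 1 does not by itself force the agents to agree. Under the hypotheses of [1], a short agreement stage can follow either filter. It gives $\|\theta_n^k-\theta_m^k\|^2=O(k^{-2})$ almost surely and preserves the bounds with the largest coefficient among the honest agents. Appendix B proves both claims.

## 4 Proof Sketch of Main Results

The analysis separates the learning problem from the network problem.

### 4.1 TD($\lambda$) with perturbed rewards

**Theorem 4.** *Let Assumptions 1 and 3 hold. Let $\hat r_n^t$ be any random variables with $|\hat r_n^t-\bar r^t|\le\varepsilon$ almost surely. Then the iterates (2) satisfy (4) and (5) with $\varepsilon$ in place of $\sqrt{K_n}\,\delta$.*

The perturbations may depend on the whole trajectory, so we control them by an inequality valid on every sample path. The trace amplifies them by at most $1/(1-\gamma\lambda)$. The matrix $G^k$ is coercive in the empirical value norm with constant $(1-\gamma)/(1-\gamma\lambda)$. The ratio of these two quantities is $1/(1-\gamma)$.

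### 4.2 Construction of the lists

The filter needs only two properties of the families of $b$-lists.

- **(c1)** Some list in $\mathcal L_B$ has only correct entries.
- **(c2)** Every list in $\mathcal L_b$ has at least $c_n(B+b)$ correct entries.

**Theorem 5.** *If Assumption 2, (c1) and (c2) hold and $B_n\le N_n$, then steps 2–4 of Algorithm 1 give $|\hat r_n-\bar r|\le\sqrt{K_n}\,\delta$.*

Flooding satisfies both conditions, so Theorems 4 and 5 yield Theorem 1.

Under local broadcast, all errors injected during $M$ rounds of a linear iteration lie in an unknown subspace of dimension at most $BM$. The receiver discards inconsistent pairs of observations, and each pair exposes a new dimension of that subspace. Menger's theorem turns the resulting dimension count into (c2). This leads to Theorem 3.

## 5 Conclusions

A bound on reward variation can replace a bound on the number of Byzantine agents in decentralized policy evaluation. The resulting error is governed by the actual number of attackers and by the vertex cuts of the network, with an optimal constant four. Our results are theoretical, and our polynomial-time versions assume local broadcast. We leave open whether the sharp coefficient $4\kappa_n$ can be attained in polynomial time.

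# Supplementary Material

## A Convergence of Least-Squares TD($\lambda$) with Perturbed Rewards

Write $\beta=\gamma\lambda$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Let $\omega>0$ be the least eigenvalue of $\Sigma$, and put

$$\hat\Sigma=\frac1k\sum_{t<k}\phi^t(\phi^t)^\top,\qquad \zeta=\|\hat\Sigma-\Sigma\|_F/\omega.$$

**Lemma 1.** *(i) Let $u^t=u(s^t,s^{t+1})$ with $|u|\le1$, and let $m=\lim_t\mathbb E[z^tu^t]$. Then $\|\sum_{t<k}z^tu^t-km\|_{L^2}\le C\sqrt k$.*

*(ii) We have $\mathbb E\zeta^2\le C/k$ and $\mathbb P(\zeta>1/2)\le Ce^{-k/C}$.*

*Proof.* (i) Let $m_\ell$ be the stationary mean of $\phi^0u^\ell$, so that $m=\sum_{\ell\ge0}\beta^\ell m_\ell$. With $X_{j,\ell}=\phi^ju^{j+\ell}-m_\ell$,

$$
\sum_{t<k}z^tu^t-km=\sum_{\ell\ge0}\beta^\ell\Big(\sum_{0\le j<k-\ell}X_{j,\ell}-\min(k,\ell)\,m_\ell\Big).
$$

The vector $X_{j,\ell}$ has norm at most $2$ and depends only on $s^j,\dots,s^{j+\ell+1}$. The chain mixes geometrically, so there is $\varrho\in(0,1)$ with

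$$|\mathbb E\langle X_{j,\ell},X_{j+h,\ell}\rangle|\le C\varrho^{\,h-\ell-1}\qquad\text{for }h>\ell.$$

The inner sum thus has second moment at most $C(\ell+1)k$. Minkowski's inequality and $\beta<1$ finish the proof.

(ii) Let $P$ be the transition matrix. Each entry of $\phi(s)\phi(s)^\top-\Sigma$ has stationary mean zero, so it equals $f-Pf$ for some function $f$ on the finite state space. Its sum along the path is

$$f(s^0)-f(s^k)+\sum_{t<k}\big(f(s^{t+1})-Pf(s^t)\big).$$

The last sum is a martingale with bounded increments. Orthogonality of the increments gives the first bound, and Azuma's inequality gives the second. ∎

### A.1 Proof of Theorem 4

Put $x=\theta_n^k-\theta_\lambda^\infty$, $e^t=\hat r_n^t-\bar r^t$ and $\Delta=G^k+kA^*$. Since $A^*\theta_\lambda^\infty+b^*=0$,

$$
G^kx=\sum_{t<k}z^te^t+\xi,\qquad \xi=\Big(\sum_{t<k}z^t\bar r^t-kb^*\Big)-\Delta\theta_\lambda^\infty. \tag{6}
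$$

Reindexing (2) gives

$$
\Delta=I+\gamma z^{k-1}(\phi^k)^\top-\Big(\sum_{t<k}z^t(\gamma\phi^{t+1}-\phi^t)^\top-kA^*\Big).
$$

We have $\|z^t\|\le1/(1-\beta)$ and $\|\theta_\lambda^\infty\|\le CR$. Applying Lemma 1(i) to the reward and to each column of the last sum gives

$$
\|\Delta\|_{L^2}\le C\sqrt k,\qquad\|\xi\|_{L^2}\le CR\sqrt k. \tag{7}
$$

Also, $\|\xi\|\le CRk$ on every path.

**Pathwise inequality.** For $t<k$, let $v_t=x^\top\phi^t$ and $w_t=x^\top z^t=\sum_{j\le t}\beta^{t-j}v_j$, with $w_{-1}=0$. Young's convolution inequality gives $\|w\|\le\|v\|/(1-\beta)$. Since $z^t-\gamma z^{t-1}=\phi^t-(\gamma-\beta)z^{t-1}$,

$$
x^\top G^kx=\|x\|^2+\|v\|^2-(\gamma-\beta)\sum_{t<k}w_{t-1}v_t\ \ge\ \|x\|^2+\chi k\,x^\top\hat\Sigma x,\qquad\chi=\frac{1-\gamma}{1-\beta}. \tag{8}
$$

This holds for every vector $x$, so $\|(G^k)^{-1}\|\le1$.

Let $y=(x^\top\hat\Sigma x)^{1/2}$. By Cauchy–Schwarz, $\sum_tw_te^t\le k\varepsilon y/(1-\beta)$. Multiplying (6) by $x^\top$ and using (8) therefore gives

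$$
y^2\le\frac{\varepsilon}{1-\gamma}\,y+\frac{\|\xi\|\,\|x\|}{\chi k}. \tag{9}
$$

**The event $\zeta\le1/2$.** Here $y^2\ge(1-\zeta)\,x^\top\Sigma x\ge\omega\|x\|^2/2$. Hence (9) gives $y\le\varepsilon/(1-\gamma)+C\|\xi\|/k$. Since $(1-\zeta)^{-1/2}\le1+\zeta$,

$$
\|V_{\theta_n^k}-V_{\theta_\lambda^\infty}\|_\rho=(x^\top\Sigma x)^{1/2}\le(1+\zeta)\frac{\varepsilon}{1-\gamma}+\frac{C\|\xi\|}{k}. \tag{10}
$$

In particular, $\|x\|\le C(\varepsilon+R)$. The identity $-kA^*x=G^kx-\Delta x$ and (6) then give

$$
\sigma_{\min}\|x\|\le\frac{\varepsilon}{1-\beta}+\frac{\|\xi\|+C(\varepsilon+R)\|\Delta\|}{k}. \tag{11}
$$

**The event $\zeta>1/2$.** Here $\|x\|\le\|G^kx\|\le Ck(\varepsilon+R)$. By Lemma 1(ii), this event contributes at most $C(\varepsilon+R)/\sqrt k$ to either $L^2$ norm.

Take $L^2$ norms in (10) and (11), and apply (7) and Lemma 1(ii). This proves both bounds. ∎

## B Error of the Reward Filter

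We use two elementary facts. First, passing to a sublist cannot increase the scatter. Second, if $\Lambda'\subseteq\Lambda$, then

$$
(\mu(\Lambda')-\mu(\Lambda))^2\le Q(\Lambda)\Big(\frac1{|\Lambda'|}-\frac1{|\Lambda|}\Big). \tag{12}
$$

To prove (12), apply Cauchy–Schwarz to the centered values and the vector $\mathbf 1_{\Lambda'}/|\Lambda'|-\mathbf 1_\Lambda/|\Lambda|$.

Now let $\Lambda$ have at most $p$ entries, at least $i\ge1$ of them correct, and let $Q(\Lambda)\le hp\delta^2$. Choose $i$ correct entries. Apply (12) to them once inside $\Lambda$ and once inside the list of all honest rewards. This gives

$$
|\mu(\Lambda)-\bar r|\le\delta\sqrt{N/i-1}+\delta\sqrt{h\,(p/i-1)}. \tag{13}
$$

We also need

$$
c_n(m+1)\le c_n(m)-1\qquad\text{for }m<d_n. \tag{14}
$$

Indeed, a set attaining $c_n(m)$ leaves some in-neighbor of $n$, which can be deleted next.

### B.1 Proof of Theorem 5

**Case 1: step 2 succeeds with value $b$.** The list in (c1) has scatter at most $N\delta^2=(M-B)\delta^2$. If $d_n>2B$, step 2 therefore succeeds, and $b\le B$. If $d_n\le2B$, then $b<d_n/2\le B$. In both cases $N\le M-b$.

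Let $i$ be the number of correct entries in the selected list. The list omits at most $b$ of the $N_n+1$ honest direct reports, so

$$i\ge N_n+1-b>N_n+1-d_n/2>\nu_n/2.$$

By (13),

$$
(\hat r_n-\bar r)^2\le4\delta^2\Big(\frac{M-b}{i}-1\Big). \tag{15}
$$

The lower bound on $i$ gives

$$
\frac{M-b}{i}-1\le\frac{M-N_n-1}{N_n+1-b}\le2\Big(\frac M{\nu_n}-1\Big).
$$

If $d_n>2B$, then (c2) and (14) also give $i\ge c_n(B+b)\ge c_n(2B)+B-b$. Since $c_n(2B)\le N$,

$$
\frac{M-b}{i}\le\frac{N+(B-b)}{c_n(2B)+(B-b)}\le\frac{N}{c_n(2B)}=1+\kappa_n .
$$

Substituting these estimates into (15) proves the claim in this case.

**Case 2: step 3 is used.** This requires $d_n\le2B$. The honest direct reports pass the test, so the selected list has at least $N_n+1$ entries. At most $B_n$ of them are incorrect. Applying (13) with $i=\nu_n$, $p=M$ and $h=1$ gives $(\hat r_n-\bar r)^2\le4\delta^2(M/\nu_n-1)$. ∎

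### B.2 Proofs of Theorem 1 and Corollary 1

Flooding has two properties, each proved by induction on the length of the sequence.

1. If an honest agent stores a record whose sequence has only honest labels, then its value is the reward of the first label. Indeed, the record came from the preceding honest agent, who also stored it.
2. Every simple directed path of honest agents ending at $n$ produces a record at $n$ within $M-1$ rounds.

A member $\Lambda(X)$ of $\mathcal L_b$ has no label in $X$ and contains every direct report from outside $X$. It is therefore a $b$-list. Property 1 with $X=\mathcal B$ gives (c1). By both properties, every ancestor of $n$ in $\mathcal G-(\mathcal B\cup X)$ has a correct entry in $\Lambda(X)$, which gives (c2). Theorems 4 and 5 now imply Theorem 1.

For $\lambda=1$, the function $V_{\theta_1^\infty}$ is the orthogonal projection of $\mathcal V$ onto the span of the features. Hence $\mathbb EF(\theta_n^k)=\min F+\frac12\mathrm{err}_n^k$, and Corollary 1 follows from (4). ∎

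### B.3 Proof of the claims in Remark 3

The trimmed mean averages $r_n$ with the $d_n-2q_n$ middle reports of the in-neighbors. Among the $q_n+i$ largest reports, at least $i$ are honest. So the $i$-th largest retained report is at most the $i$-th largest honest report, and the symmetric statement holds from below.

The trimmed mean therefore lies between the means of two sets of $d_n-2q_n+1$ honest rewards. By (12), both means are within $\sqrt{D_{\mathcal G}}\,\delta$ of $\bar r$. Theorem 4 gives the first claim.

For agreement we use [1, Lemma 1 and Appendix C], which build on [26]. Under the hypotheses of [1], the scalar trimmed-mean iteration keeps the honest values within their initial range and shrinks that range geometrically.

Run $\lceil\ln^2(t+2)\rceil$ rounds of this iteration on the values $\hat r_n^t$. This adds a delay of $O(\ln^2k)$. It does not increase the largest reward error, and it makes $\sum_t|\hat r_n^t-\hat r_m^t|$ finite. By the ergodic theorem, $\hat\Sigma\to\Sigma$ almost surely, so (8) gives $\|(G^k)^{-1}\|=O(1/k)$. Then (2) gives $\|\theta_n^k-\theta_m^k\|=O(1/k)$ almost surely. ∎

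## C Proof of Theorem 3

### C.1 Linear gathering

Each agent $m$ draws, once, independent coefficients $a_{mj}$ uniform on $[0,1]$ for $j\in\mathcal I_m$. For each transition it broadcasts the row vectors

$$
h_m(0)=(\mathbf e_m^\top,\ r_m\mathbf e_m^\top)\in\mathbb R^{2M},\qquad h_m(\ell)=\sum_{j\in\mathcal I_m}a_{mj}h_j(\ell-1),\quad1\le\ell<M,
$$

where $\mathbf e_m$ is the $m$-th unit vector. Missing or malformed messages are read as zero. At most $M$ transitions are processed at once, so each link carries at most $2M^2$ numbers per step. The direct report of $j$ is coordinate $M+j$ of $h_j(0)$.

Fix an honest receiver $n$. Each coordinate of the messages it receives forms a vector in $\mathcal O=\mathbb R^{\mathcal I_n\times\{0,\dots,M-1\}}$, indexed by sender and round. Let $u_j$ and $y_j$ be the vectors of coordinates $j$ and $M+j$.

Let $J$ be the operator on $\mathcal O$ that delays by one round, inserting zeros in round $0$ and dropping the last round. Thus $J^M=0$. For $0\le\tau<M$, the receiver can compute

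$$
u_{j\tau}=J^\tau u_j,\qquad y_{j\tau}=J^\tau y_j,\qquad\mathcal H_j=\operatorname{span}_\tau\{u_{j\tau}\}.
$$

For the analysis only, give each Byzantine agent independent coefficients as above and the reward $r_j=0$. Let $W=(a_{mj})$, with zeros off the edges. Define

$$
t_j(m,\ell)=[W^\ell]_{mj},\qquad\mathcal T_j=\operatorname{span}_\tau\{J^\tau t_j\},\qquad\mathcal E=\sum_{j\in\mathcal B}\mathcal T_j .
$$

The subspace $\mathcal E\subseteq\mathcal O$ is invariant under $J$, and $\dim\mathcal E\le BM$.

Under local broadcast, the messages of round $\ell$ form a single matrix $H(\ell)$. It satisfies $H(0)=[I,\operatorname{diag}(r)]+E(0)$ and $H(\ell)=WH(\ell-1)+E(\ell)$, where each $E(\ell)$ vanishes in the honest rows. Hence

$$
H(\ell)=W^\ell[I,\operatorname{diag}(r)]+\sum_{\tau\le\ell}W^{\ell-\tau}E(\tau).
$$

It follows that $u_j-t_j\in\mathcal E$ and $y_j-r_jt_j\in\mathcal E$. Therefore

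$$
y_{j\tau}-r_ju_{j\tau}\in\mathcal E,\qquad\mathcal H_j+\mathcal E=\mathcal T_j+\mathcal E. \tag{16}
$$

**Lemma 2.** *Almost surely, the following holds for every integer $b\ge0$ and every subspace $\mathcal Z\subseteq\mathcal O$ with $\dim\mathcal Z\le bM$. At least $c_n(b)-1$ labels $j\ne n$ satisfy $\mathcal T_j\not\subseteq\mathcal Z$.*

*Proof.* Consider $b+1$ vertex-disjoint paths in $\mathcal G-n$, where path $i$ runs from $j_i$ to $m_i\in\mathcal I_n$ and has $\ell_i\ge0$ edges. Form the square matrix whose columns are the vectors $J^\tau t_{j_i}$ and whose rows are the positions $(m_i,\tau+\ell_i)$, both indexed by the pairs $(i,\tau)$ with $0\le\tau<M-\ell_i$.

Its determinant is a polynomial in the coefficients. If the coefficients are $1$ on the path edges and $0$ elsewhere, the matrix is the identity, so the polynomial is nonzero. There are finitely many path systems, so almost surely none of these determinants vanishes. On that event, every such system satisfies

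$$
\dim\sum_i\mathcal T_{j_i}\ge(b+1)M-\sum_i\ell_i>bM .
$$

Let $Y=\{j\ne n:\mathcal T_j\subseteq\mathcal Z\}$. By the last inequality, $\mathcal G-n$ has no $b+1$ vertex-disjoint paths from $Y$ to $\mathcal I_n$. By Menger's theorem, some set $X\not\ni n$ of at most $b$ vertices meets every such path, endpoints included. No member of $Y$ is an ancestor of $n$ in $\mathcal G-X$, and there are at least $c_n(b)$ ancestors. ∎

This event does not depend on the attack or on the transition. We work on it from now on.

### C.2 Decoding

The receiver maintains a subspace $\mathcal U\subseteq\mathcal O$, initially zero. A label $j\ne n$ is *settled* if some real $x$ satisfies

$$
y_{j\tau}-xu_{j\tau}\in\mathcal U\qquad\text{for all }\tau. \tag{17}
$$

For a single $\tau$, the set of solutions $x$ is empty, a point, or $\mathbb R$. So while some $j$ is unsettled, the receiver can take one of two steps.

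- If some $\tau$ has no solution, add $u_{j\tau}$ and $y_{j\tau}$ to $\mathcal U$.
- Otherwise two indices $\tau,\tau'$ have different unique solutions. Add $u_{j\tau}$ and $u_{j\tau'}$ to $\mathcal U$.

In either case, $r_j$ fails to be a solution for one of the indices used, say $\tau$. The vector $y_{j\tau}-r_ju_{j\tau}$ is then outside the old $\mathcal U$ and inside the new one. It lies in $\mathcal E$ by (16).

Each step thus raises $\dim(\mathcal U\cap\mathcal E)$ by at least one and $\dim\mathcal U$ by at most two. The procedure stops within $BM$ steps, and at the end

$$
\dim(\mathcal U\cap\mathcal E)\ge\tfrac12\dim\mathcal U. \tag{18}
$$

For $j\in\mathcal I_n\cup\{n\}$, let $\hat x_j$ be the direct report. For every other $j$, let $\hat x_j$ be a solution of (17). Identify a set $S\ni n$ with the list $\{(j,\hat x_j):j\in S\}$, and define

$$
\mathcal U_S=\mathcal U+\sum_{j\notin S}\mathcal H_j,\qquad g(S)=\dim\mathcal U_S-\tfrac12\dim\mathcal U .
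$$

The function $g$ is nonnegative, nonincreasing and submodular. The decoding and each evaluation of $g$ take polynomially many operations.

**Lemma 3.** *(i) The list $S^*=\{n\}\cup\{j:\mathcal H_j\not\subseteq\mathcal U+\mathcal E\}$ has only correct entries, and $g(S^*)\le BM$.*

*(ii) If $S\ni n$ and $g(S)\le bM$ for an integer $b$, then $|S\cap S^*|\ge c_n(B+b)$.*

*Proof.* (i) If $j$ is Byzantine, then $\mathcal H_j\subseteq\mathcal E$ by (16). Suppose $j$ is honest and $\hat x_j\ne r_j$. Then $\hat x_j$ is not a direct report, so it solves (17). Comparing with (16) gives $\mathcal H_j\subseteq\mathcal U+\mathcal E$. So every entry of $S^*$ is correct.

Moreover, $\mathcal U_{S^*}\subseteq\mathcal U+\mathcal E$. By (18),

$$g(S^*)\le\dim(\mathcal U+\mathcal E)-\tfrac12\dim\mathcal U\le\dim\mathcal E\le BM.$$

(ii) Put $\mathcal Z=\mathcal U_S+\mathcal E$. By (18),

$$
\dim\mathcal Z\le\dim\mathcal U_S+\dim\mathcal E-\dim(\mathcal U\cap\mathcal E)\le g(S)+\dim\mathcal E\le(B+b)M .
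$$

By Lemma 2, at least $c_n(B+b)-1$ labels $j\ne n$ have $\mathcal T_j\not\subseteq\mathcal Z$. By (16), they also have $\mathcal H_j\not\subseteq\mathcal Z$. Each of them belongs to both $S$ and $S^*$, as does $n$. ∎

Let $\mathcal L_b$ consist of the $b$-lists $S\ni n$ with $g(S)\le bM$. Lemma 3(ii) gives (c2). The union of $S^*$ with the honest in-neighbors of $n$ is a $B$-list, has only correct entries, and has $g\le BM$. This gives (c1). Theorems 4 and 5 now prove the first assertion of Theorem 3.

### C.3 Polynomial-time filters

**Part (a).** For each $b\in\{1,\dots,M\}$ and each label $m$, compute a minimizer over $S\ni n$ of

$$
\frac{g(S)}M+\frac{\alpha b}{2M\delta^2}\sum_{j\in S}(\hat x_j-\hat x_m)^2 . \tag{19}
$$

This function is submodular. A submodular function can be minimized with polynomially many evaluations and arithmetic operations [27].

Add the candidate $S_0=\{n\}\cup\{j:\mathcal H_j\ne0\}$ to these minimizers. Put $h=2+2/\alpha$. Among the candidates with $Q(S)\le hM\delta^2$, select one with least $g$, and output its mean.

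We claim that some candidate has $Q\le hM\delta^2$ and $g\le(1+\alpha)BM$. If $B=0$, then $\mathcal U=\mathcal E=0$, and $S_0=S^*$ qualifies.

If $B\ge1$, note that the average of $\sum_{j\in S^*}(\hat x_j-\hat x_m)^2$ over $m\in S^*$ equals $2Q(S^*)\le2M\delta^2$. So for $b=B$ and some $m$, the value of (19) at $S^*$ is at most $(1+\alpha)B$. Both terms of (19) are nonnegative, so each is at most $(1+\alpha)B$ at the minimizer. This proves the claim.

By Lemma 3(ii), the selected list has at least $i=c_n(\lceil(2+\alpha)B\rceil)$ correct entries. Then (13) gives

$$
(\hat r_n-\bar r)^2\le(1+\sqrt h)^2\delta^2\Big(\frac Mi-1\Big)\le\frac{9\delta^2}\alpha\Big(\frac Mi-1\Big).
$$

**Part (b).** Output the mean of a largest sublist of all $M$ decoded entries with scatter at most $M\delta^2$. Among sublists of a given size, the least scatter is attained by values that are consecutive in sorted order. Indeed, replacing a sublist by the values nearest to its mean cannot increase the scatter. Sorting and scanning therefore suffice.

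Put $c=c_n(2B)$. By Lemma 3, the list $S^*$ passes the test and has at least $c$ entries. The selected list thus has at least $2c-M$ correct entries.

By (14), $c\le M-2B=N-B$. Hence $M-c\le2(N-c)=2\kappa_nc$, and $2c-M\ge(1-2\kappa_n)c>0$. Now (13) gives

$$
(\hat r_n-\bar r)^2\le4\delta^2\Big(\frac M{2c-M}-1\Big)=\frac{8(M-c)}{2c-M}\,\delta^2\le\frac{16\kappa_n}{1-2\kappa_n}\,\delta^2 .
$$

In both parts, Theorem 4 completes the proof. ∎

## D Proof of Theorem 2

We use the standard indistinguishability argument, as in [13, 20, 22].

**Coupling.** Let $X_1,X_2$ be sets of agents that omit $n$, and let $S$ be the set of ancestors of $n$ in $\mathcal G-(X_1\cup X_2)$. Consider two executions with Byzantine sets $X_1$ and $X_2$. Give them the same trajectory, the same random seeds, and the same rewards on $S$.

Agents in $X_1\cap X_2$ stay silent in both executions. An agent that is Byzantine in only one execution sends there what it sends, as an honest agent, in the other. This defines both attacks round by round, and it respects local broadcast whenever the algorithm does.

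Every in-neighbor of an agent in $S$ lies in $S\cup X_1\cup X_2$. By induction on the rounds, the agents of $S$ have identical histories in the two executions. In particular, $\theta_n^k$ is the same in both.

**Rewards.** Suppose there are $p$ honest agents, and $S$ consists of $c$ of them. Assign the constant reward $0$ on $S$, and the constant reward $\pm\delta p/\sqrt{c(p-c)}$, with a common sign, to any other honest agents. Assumption 2 holds, and the mean reward is

$$
\bar r=\pm\delta\sqrt{p/c-1}. \tag{20}
$$

The constant function $\bar r/(1-\gamma)$ lies in the span of the features and has zero TD error. It therefore equals $V_{\theta_\lambda^\infty}$.

**Part (a).** Cover a set attaining $c_n(2B)$ by two sets $X_1,X_2$ of size $B$ that omit $n$. Then $|S|=c_n(2B)$. Use (20) with $p=N$ and opposite signs in the two executions.

The targets are $\pm\delta\sqrt{\kappa_n}/(1-\gamma)$, and the output is common to both. For each $k$, the two errors therefore sum to at least $2\kappa_n\delta^2/(1-\gamma)^2$. One of the two instances has the stated limit superior.

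**Part (b).** Take two disjoint cliques of size $L\ge B+2$, with $n$ in the first. Add a set $X$ of $B$ agents adjacent to all others. Deleting at most $2B$ agents disconnects this graph only if all of $X$ is deleted. Hence, with $B$ attackers,

$$
N=2L,\qquad d_n>2B,\qquad c_n(2B)=L-B,\qquad\kappa_n=\frac{L+B}{L-B}.
$$

Apply the coupling with $X_1=\emptyset$ and $X_2=X$, so that $S$ is the first clique. By (20), we can make the mean reward $\delta\sqrt{1+B/L}$ in the first execution and $-\delta$ in the second.

Exactness forces the common output to converge to the first target. The limiting error in the second execution is therefore at least $4\delta^2/(1-\gamma)^2$. Choose $L$ so large that $K\kappa_n\le4$.

**Part (c).** Consider the attack-free instance given by (20) with $p=M$ and $S=\mathcal N$. Its mean reward is $\delta\sqrt{B/N}$, so an exact algorithm converges to $\delta\sqrt{B/N}/(1-\gamma)$.

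Now declare the agents of $\mathcal B$ Byzantine, and let them behave exactly as before. The output is unchanged, while all honest rewards and the target are zero. ∎
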